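# Optimal Generalization Error Rates of Deep Backward Dynamic Programming for Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Xiao and Wang showed that deep backward dynamic programming (DBDP), trained on $m$ scrambled Sobol' points, has generalization error $O(m^{-1+\varepsilon})$ for nonlinear heat and Black–Scholes equations with smooth data. We determine the best rate that any sampling method can give. Let the data have $r$ derivatives in dimension $d$, and put $\delta_m=m^{-1/2-r/d}$. With the same networks and loss, weighted scrambled Sobol' points give generalization error $O(m^\varepsilon\delta_m)$. One further derivative of the nonlinearity improves this to $O(m^\varepsilon(\delta_m\sqrt A+\delta_m^2))$, where $A$ is the approximation error. The sampling term in the total error is then $O(m^{-1-2r/d+\varepsilon})$. A second sampling method gives these rates for every Lipschitz forward equation, uniformly in the time grid. For every architecture we prove a lower bound of order $\delta_m\sqrt A$, valid for all sampling and training methods.

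## 1. Introduction

Many pricing and control problems lead to the semilinear parabolic equation
$$\partial_tu+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top D_x^2u)+M\cdot D_xu+f(t,x,u,\Sigma^\top D_xu)=0,\qquad u(T,\cdot)=g,$$
on $[0,T)\times\mathbb R^d$. The task is to compute $u(0,\cdot)$ on a cube $[a,b]^d$. Let $W$ be a Brownian motion and let $\eta$ be independent and uniform on the cube. Pardoux and Peng [2] showed that $Y_t=u(t,\mathcal X_t)$, where
$$\mathcal X_t=\eta+\int_0^tM(s,\mathcal X_s)\,ds+\int_0^t\Sigma(s,\mathcal X_s)\,dW_s,$$
$$Y_t=g(\mathcal X_T)+\int_t^Tf(s,\mathcal X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s .$$

The deep BSDE method [3] and the DBDP scheme of Huré, Pham and Warin [4] solve this system with neural networks. The analyses in [4, 5], and more recently [6], assume that an expected loss is minimized exactly. In practice the expectation is replaced by a sum over a batch of $m$ points. The resulting excess loss is the generalization error.

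Quasi-Monte Carlo (QMC) points can reduce this error. Mishra and Rusch [7] studied training on low-discrepancy points, and Longo et al. [8] used higher-order rules for holomorphic targets. Xiao, Fu and Wang [9] obtained the rate $O(m^{-1+\varepsilon})$ for linear Kolmogorov equations. The closest result is that of Ouyang, Xiao and Wang [1, Theorem 4], who obtained $O(m^{-1+\varepsilon})$ for DBDP. It covers heat and Black–Scholes dynamics, and its proof takes the data to be smooth with polynomially growing derivatives. For a single integrand, faster rates are known from scrambling [10], digit interlacing [11], importance sampling [12] and rescaling to a large box [13].

We keep the networks, the loss and empirical risk minimization from [1], and change only the nodes and weights of the batch. Our results are as follows.

- **Rate (Theorem 2).** The generalization error is $O(m^{-1/2-r/d+\varepsilon})$. Under the smoothness used in [1], any prescribed power of $m^{-1}$ is attained. Ordinary scrambled Sobol' points, suitably weighted, already give $O(m^{-3/2+\varepsilon})$, with a sampling term $O(m^{-3+\varepsilon})$ in the total error. The minimizer need not be unique or nondegenerate.
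- **Lipschitz data (Theorem 3).** If $f$ and $g$ are merely Lipschitz, the sampling term in the total error can be made $O(m^{-1-2/d+\varepsilon})$.
- **General dynamics (Theorem 4).** The rates of Theorem 2 hold for any Lipschitz forward equation, with constants independent of the time grid.
- **Optimality (Theorem 5).** Up to $m^\varepsilon$, no method improves the dependence on $m$ or on the approximation error in Theorems 2 and 4.

The exponent $1/2+r/d$ is Bakhvalov's exponent for one randomized integral in $d$ variables; see [14]. Here it must be attained uniformly over a nonconvex class, for a loss that depends on $3d$ or more random inputs. This is possible because the loss is a short sum of products of functions of the two endpoints of a time step.

Section 2 describes the scheme and Section 3 recalls its total error. Section 4 contains the upper and lower bounds, and Section 5 concludes. Two quadrature lemmas are proved in the appendices.

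## 2. Solving nonlinear PDEs with neural networks

### 2.1. Neural networks

We use feedforward tanh networks with $k_0\ge2$ affine layers. All widths, including $d$, are at most $S$, and all weights and biases lie in $[-R,R]$, where $R\ge1$. A parameter $\theta\in\Theta=[-R,R]^p$ lists the separate parameters of two networks, $\mathcal U_\theta:\mathbb R^d\to\mathbb R$ and $\mathcal Z_\theta:\mathbb R^d\to\mathbb R^d$.

**Lemma 1.** *Put $s_0=(2RS)^{-k_0}$ and $B=2RS$. Each component of a network extends holomorphically to $\|\operatorname{Im}x\|_\infty\le s_0$ and is bounded there by $B$. In particular, its derivative $\partial^\iota$ is bounded on $\mathbb R^d$ by $\iota!\,Bs_0^{-|\iota|}$. It is Lipschitz in $\theta$ for the maximum norm, with constant $p(RS)^{k_0-1}\max\{1,\|x\|_\infty\}$.*

*Proof.* On $|\operatorname{Im}\zeta|\le1/2$ we have $|\tanh\zeta|\le1$. Hence $|\tanh'\zeta|\le2$ and $|\operatorname{Im}\tanh\zeta|\le2|\operatorname{Im}\zeta|$. An affine layer multiplies imaginary parts by at most $RS$, so every argument of tanh stays in this strip. The other claims follow from Cauchy's estimate and the chain rule. ∎

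### 2.2. The DBDP scheme

Let $t_i=ih$ with $h=T/N$, and let $X_{t_i}$ be the exact or Euler approximation of $\mathcal X_{t_i}$. Start from $\widehat{\mathcal U}_N=g$. Given $\widehat{\mathcal U}_{i+1}$, the loss at step $i$ is
$$L_i(\mathcal U,\mathcal Z)=\mathbb E\big|\widehat{\mathcal U}_{i+1}(X_{t_{i+1}})-\mathcal U+hf(t_i,X_{t_i},\mathcal U,\mathcal Z)-\mathcal Z\cdot\Delta W_{t_i}\big|^2,$$
where $\mathcal U$ and $\mathcal Z$ are evaluated at $X_{t_i}$. Write
$$\mathcal L_i(\theta)=L_i(\mathcal U_\theta,\mathcal Z_\theta)=\mathbb E\,G_\theta(\xi),\qquad \xi=(X_{t_i},X_{t_{i+1}},\Delta W_{t_i}/\sqrt h).$$

A *rule of batch size $m$* is a functional $Q\psi=\sum_{j\le m}\omega_j\psi(\xi_j)$ with random nodes $\xi_j$ and weights $\omega_j\ge0$. Let $\widehat\theta_i$ be a measurable minimizer of the empirical risk $\theta\mapsto QG_\theta$, and set $\widehat{\mathcal U}_i=\mathcal U_{\widehat\theta_i}$. The rules at different steps are independent. None of our rules depends on $f$ or $g$ except through the smoothness order $r$.

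## 3. Total error of DBDP

**Assumption 1.** The functions $M,\Sigma,f,g$ are Lipschitz in the space variables and $1/2$-Hölder in time. The Lipschitz constants of $f$ and $g$ are $C_f$ and $C_g$. The step satisfies $h\le1$ and $8hC_f^2\le1$.

**Assumption 2.** $\max_i\mathbb E|X_{t_i}-\mathcal X_{t_i}|^2=O(h)$.

Let $\mathcal L_i^*$ be the minimum of $L_i$ over all square-integrable functions. The total error is
$$\mathcal E=\max_{i<N}\mathbb E|Y_{t_i}-\mathcal U_{\widehat\theta_i}(X_{t_i})|^2+\sum_{i<N}\mathbb E\int_{t_i}^{t_{i+1}}|Z_t-\mathcal Z_{\widehat\theta_i}(X_{t_i})|^2dt,$$
computed with the trained parameters held fixed.

**Theorem 1** ([1, Theorem 1], following [4]). *Under Assumptions 1 and 2, for small $h$ and a constant $C$ independent of $N$ and of the networks,*
$$\mathcal E\le C\Big(h+N\sum_{i<N}\big(\mathcal L_i(\widehat\theta_i)-\mathcal L_i^*\big)\Big).$$

We use this result only in Corollary 1. Let $\theta_i^*$ minimize $\mathcal L_i$ on $\Theta$. Each summand equals $A_i+\operatorname{Gen}_i(\widehat\theta_i)$, where
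$$A_i=\mathcal L_i(\theta_i^*)-\mathcal L_i^*,\qquad \operatorname{Gen}_i(\theta)=\mathcal L_i(\theta)-\mathcal L_i(\theta_i^*)$$
are the approximation error and the generalization error.

## 4. Analysis of the generalization error

### 4.1. Problem specification

Assumption 1 holds throughout. We fix a step, condition on the steps already trained, and drop the index $i$. Write $t=t_i$, $\phi=\widehat{\mathcal U}_{i+1}$, $\xi=(X,X',w)$ and $\bar w=(1,w)$. Thus $\phi$ is either $g$ or a network, and $w$ is standard normal and independent of $X$.

Let $\nu$ be the law of $X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$, and $\|\cdot\|_q$ for the $L^q$ norm over the randomness of the rule. Fix an integer $r\ge1$ and put
$$\delta_m=m^{-1/2-r/d}.$$

**Assumption 3.** The weak derivatives of order at most $r$ of $g$ and of $f(t,\cdot)$ are bounded by $C_*(1+|\cdot|)^\kappa$, uniformly in $t$. Here $C_*\ge\max\{1,C_f,C_g\}$.

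**Assumption 4.** The same bound holds for the derivatives of order at most $r$ of $\partial_yf$ and $\nabla_zf$.

For $r=1$, Assumption 3 follows from Assumption 1. Define
$$c_\theta=\big(\mathcal U_\theta-hf(t,\cdot,\mathcal U_\theta,\mathcal Z_\theta),\ \sqrt h\,\mathcal Z_\theta\big),\qquad c^\circ(x)=\mathbb E[\phi(X')\bar w\mid X=x],$$
$$D_\theta=\big(\mathcal U_\theta-\mathcal U_{\theta^*},\ \sqrt h(\mathcal Z_\theta-\mathcal Z_{\theta^*})\big).$$
Then $G_\theta=(\phi(x')-c_\theta(x)\cdot\bar w)^2$.

**Lemma 2.** *For every $\theta$ we have $\mathcal L(\theta)-\mathcal L^*=\|c_\theta-c^\circ\|^2$ and*
$$\tfrac12|D_\theta|\le|c_\theta-c_{\theta^*}|\le\tfrac32|D_\theta|,\qquad \|D_\theta\|\le4\sqrt A+2\sqrt{\operatorname{Gen}(\theta)}.\tag{1}$$

*Proof.* Since $\mathbb E[\bar w\bar w^\top\mid X]=I$, the loss equals $\|c_\theta-c^\circ\|^2$ plus a constant. Since $hC_f<1$, the map $y\mapsto y-hf(t,x,y,z)$ has a Lipschitz inverse. So $c^\circ$ is attained by square-integrable $\mathcal U,\mathcal Z$, and the constant is $\mathcal L^*$.

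Next, $|c_\theta-c_{\theta^*}-D_\theta|\le C_f\sqrt{h^2+h}\,|D_\theta|\le|D_\theta|/2$. The last inequality follows from this and $\|c_\theta-c_{\theta^*}\|\le\sqrt{A+\operatorname{Gen}(\theta)}+\sqrt A$. ∎

Put $H_\theta=G_\theta-G_{\theta^*}$ and $\mathcal R(\theta)=\mathbb EH_\theta(\xi)-QH_\theta$. The next lemma is a moment form of the usual localization argument; compare [15].

**Lemma 3.** *Suppose that $\mathcal L$ and $\theta\mapsto QG_\theta$ are almost surely $\Lambda$-Lipschitz. Let $q=\max\{2,\,p\log(1+2R\Lambda/\delta_m^2)\}$ and $\beta\ge\delta_m$.*

(a) *If $\|\mathcal R(\theta)\|_q\le\beta$ for all $\theta$, then $\mathbb E\operatorname{Gen}(\widehat\theta)\le5\beta$.*

(b) *If $\|\mathcal R(\theta)\|_q\le\beta(\|D_\theta\|+\beta)$ for all $\theta$, then $\mathbb E\operatorname{Gen}(\widehat\theta)\le40(\beta\sqrt A+\beta^2)$.*

*Proof.* Take a $\delta_m^2/\Lambda$-net $\Theta'$ of $\Theta$ with at most $e^q$ points, and let $\theta'\in\Theta'$ be nearest to $\widehat\theta$. Since $QH_{\widehat\theta}\le0$,
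$$\operatorname{Gen}(\widehat\theta)\le\operatorname{Gen}(\theta')+\delta_m^2,\qquad \operatorname{Gen}(\theta')\le\mathcal R(\theta')+\delta_m^2 .$$
The maximum of at most $e^q$ variables, each of $L^q$ norm at most $\beta$, has $L^q$ norm at most $e\beta$. This proves (a).

For (b), the variable $\Xi=\max_{\Theta'}|\mathcal R(\theta)|/(\|D_\theta\|+\beta)$ satisfies $\|\Xi\|_2\le e\beta$. By (1),
$$\operatorname{Gen}(\theta')\le\Xi\big(4\sqrt A+2\sqrt{\operatorname{Gen}(\theta')}+\beta\big)+\beta^2 .$$
Hence $\operatorname{Gen}(\theta')\le8\Xi\sqrt A+4\Xi^2+2\Xi\beta+2\beta^2$. Now take expectations. ∎

When bounding $\|\mathcal R(\theta)\|_q$ we may assume that $f(t,\cdot)$ and $g$ are smooth. Indeed, our bounds hold for any fixed pair $\theta,\theta^*$. Mollification preserves Assumptions 3 and 4 up to a constant and converges uniformly, so the bounds pass to the limit by Fatou's lemma.

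Call $\psi_1(x)\psi_2(x')\bar w_j\bar w_k$ an *elementary term* if the derivatives of $\psi_1$ and $\psi_2$ of order at most $r$ are bounded by $C(dRSC_*)^C(1+|\cdot|)^C$. Here $C$ depends only on $r,\kappa,k_0$.

**Lemma 4.** *Under Assumption 3, $G_\theta$ is a sum of at most $(d+2)^2$ elementary terms. If Assumption 4 also holds, then $H_\theta=D_\theta(x)\cdot\Gamma_\theta(\xi)$, where each component of $\Gamma_\theta$ is such a sum.*

*Proof.* For the first claim, expand the square and use Lemma 1 with the chain rule. For the second, take
$$\Gamma_\theta=(\bar w-b_\theta(x))\big((c_\theta+c_{\theta^*})(x)\cdot\bar w-2\phi(x')\big).$$
Here $b_\theta(x)$ is the average of $(h\partial_yf,\sqrt h\nabla_zf)(t,x,\cdot)$ over the segment joining the values of the two pairs of networks at $x$. Its derivatives are controlled by Assumption 4. ∎

### 4.2. Generalization error for weighted quasi-Monte Carlo

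As in [1], consider the heat and Black–Scholes models with $\sigma>0$:
$$X_t=\eta+\mu t\mathbf 1+\sigma W_t,\qquad\text{or}\qquad X_{t,k}=\eta_k\exp\big((\mu-\sigma^2/2)t+\sigma W_{t,k}\big).$$

#### 4.2.1. The sampling rule

We sample the two endpoints of the step directly and put their density into the weights.

For the heat model, use the single chart $(x,x')=(\mathbf y,\mathbf y')$. For the Black–Scholes model, use one chart $x_k=s_ke^{\mathbf y_k}$, $x_k'=s_ke^{\mathbf y_k'}$ for each sign vector $s$ that $\eta$ takes with positive probability. In both cases $\mathbf y'-\mathbf y$ is a constant plus $\sigma\sqrt h\,w$.

Let $\pi_s$ be the density of $(\mathbf y,\mathbf y')$ on chart $s$, so that $\mathbb E\psi(\xi)=\sum_s\int\pi_s\psi$. It is explicit, and it is smooth on its support $O_s$, which is a product of intervals. With $\Omega=1+|\xi|^2$, every multi-index $\iota$ and every $j\ge0$ satisfy
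$$|\partial^\iota\pi_s|\le C_{\iota,j}\,\Omega^{-j}e^{-\|(\mathbf y,\mathbf y')\|_\infty}\quad\text{on }O_s.\tag{2}$$

To see this, note that at time $0$ the density of $\mathbf y_k$ is either constant on $[a,b]$ or a multiple of $e^{\mathbf y_k}$ on an interval bounded above. At later times it is convolved with a Gaussian. Its derivatives therefore have Gaussian decay, except as $\mathbf y_k\to-\infty$ in the Black–Scholes model. There they are $O(e^{\mathbf y_k})$ and $x_k$ is bounded. The remaining factor of $\pi_s$ is Gaussian in $w$.

Put $\alpha=\lceil r/d\rceil$ and $\bar d=2\alpha d$. Apply nested uniform scrambling to the first $2^n$ Sobol' points in dimension $\bar d$. Then interlace the binary digits of each group of $\alpha$ coordinates, as in Dick [11]: digit $l$ of member $j$ of a group becomes digit $\alpha(l-1)+j$ of the new coordinate. This gives uniformly distributed points $\mathbf u_1,\dots,\mathbf u_{2^n}$ in $[0,1]^{2d}$. For $r\le d$ they are ordinary scrambled Sobol' points.

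Let $n$ be maximal with $2^{d+n}\le m$. Put $L=(\log m)^2$ and $B_s=O_s\cap[-L,L]^{2d}$, and let $T_s$ map $[0,1]^{2d}$ onto $B_s$, affinely in each coordinate. Following the rescaling idea of [13], define
$$Q\psi=\sum_s\frac{|B_s|}{2^n}\sum_{j=1}^{2^n}(\pi_s\psi)(T_s\mathbf u_j).\tag{3}$$
This rule has at most $m$ nodes and nonnegative weights.

For a function of two blocks of $d$ variables, let $\|H\|_{r,r}$ be the largest supremum norm of a derivative of order at most $r$ in each block.

**Lemma 5.** *Let $1\le r\le\alpha d$, let $H$ be smooth on $[0,1]^{2d}$, and put $\operatorname{err}(H)=2^{-n}\sum_jH(\mathbf u_j)-\int H$. For every $q\ge2$,*
$$|\operatorname{err}(H)|\le C(n+1)^{\bar d}\,2^{-nr/d}\|H\|_{r,r},$$
$$\|\operatorname{err}(H)\|_q\le Cq^{\bar d/2}(n+1)^{\bar d}\,2^{-n(1/2+r/d)}\|H\|_{r,r},$$
*where $C$ depends only on $\alpha$ and $d$.*

*Proof.* See Appendix A. ∎

#### 4.2.2. The convergence rate of the mean error

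**Theorem 2.** *Use the rule (3) for the heat or Black–Scholes model, and let $\varepsilon>0$. Under Assumption 3, for all $m\ge m_0$,*
$$\mathbb E\big[\mathcal L(\widehat\theta)-\mathcal L(\theta^*)\big]\le C\,m^{-1/2-r/d+\varepsilon}.\tag{4}$$
*If Assumption 4 also holds, then*
$$\mathbb E\big[\mathcal L(\widehat\theta)-\mathcal L(\theta^*)\big]\le C\big(\sqrt A\,m^{-1/2-r/d+\varepsilon}+m^{-1-2r/d+\varepsilon}\big).\tag{5}$$
*The constants $C$ and $m_0$ depend on $f$, $g$ and the previously trained network only through $C_*$ and $\kappa$.*

*Proof.* By (2) and Lemma 1, both risks are $\Lambda$-Lipschitz with $\Lambda\le CL^{2d}$. So $q\le C\log m$ in Lemma 3. By (2), the integral of $\pi_s|H_\theta|$ outside $B_s$ decays faster than every power of $m$. Applying Lemma 5 on each box gives
$$\|\mathcal R(\theta)\|_q\le C(\log m)^C\delta_m\max_s\|\pi_sH_\theta\|_{r,r}+C\delta_m^2,\tag{6}$$
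where the norm is taken on $O_s$.

In an elementary term, derivatives in $\mathbf y$ do not act on $\psi_2$, and derivatives in $\mathbf y'$ do not act on $\psi_1$. Hence all derivatives counted by $\|\cdot\|_{r,r}$ are bounded by $C\Omega^j$ for a fixed integer $j$. Lemma 4 and (2) give $\|\pi_sH_\theta\|_{r,r}\le C$, and Lemma 3(a) proves (4).

For (5), write
$$\pi_sH_\theta=\Psi\cdot(\Omega^{-j}\Gamma_\theta),\qquad \Psi=\Omega^j\pi_sD_\theta .$$
Every derivative of $\Omega$ is $O(\Omega)$, so $\|\Omega^{-j}\Gamma_\theta\|_{r,r}\le C$. The factor $\Psi$ involves only the networks and the density. By Lemma 1 and (2), its derivatives of every order are bounded uniformly in $\theta$, and $\|\Psi\|_{L^2(O_s)}\le C\|D_\theta\|$.

For small $\zeta$, each point of $O_s$ lies in a cube of side $\zeta$ contained in $O_s$. On that cube, $\Psi$ differs by $O(\zeta^k)$ from its Taylor polynomial of degree $k-1$ at the point. For $k>2r$, equivalence of norms on polynomials and scaling give
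$$\|\Psi\|_{r,r}\le C_k\big(\zeta^{-2r-d}\|\Psi\|_{L^2(O_s)}+\zeta^{k-2r}\big).$$
Take $\zeta=m^{-\varepsilon/(2r+d)}$, and take $k$ so large that $\zeta^{k-2r}\le\delta_m$. Then (6) yields
$$\|\mathcal R(\theta)\|_q\le Cm^{2\varepsilon}\delta_m(\|D_\theta\|+\delta_m).$$
Lemma 3(b), with $\varepsilon$ renamed, proves (5). ∎

#### 4.2.3. Lipschitz nonlinearities

A constant factor on $A$ is harmless in Theorem 1. If we allow one, a product rule removes every smoothness requirement on $f$ beyond Assumption 1.

**Theorem 3.** *Consider the heat or Black–Scholes model, and impose Assumption 3 on $g$ only. For every $\varepsilon>0$ and all large $m$, there is a rule of batch size $m$ such that*
$$\mathbb E\big[\mathcal L(\widehat\theta)-\mathcal L^*\big]\le C\big(A+m^{-1-2r/d+\varepsilon}\big).$$
*In particular, Assumption 1 alone gives $C(A+m^{-1-2/d+\varepsilon})$.*

*Proof.* Fix a small $\varepsilon'>0$. Build two independent rules as in (3), with the same $L$, using only the first $d$ coordinates of the points.

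- The rule $Q_1$ is for the law of $X$. It has batch size $m^{\varepsilon'}$ and interlacing order $\alpha_1>(1+2r/d)/\varepsilon'$.
- The rule $Q_2$ is for the law of $w$. It has batch size $m^{1-\varepsilon'}$ and order $\lceil r/d\rceil$.

Since $X'$ is a function of $(X,w)$, the product $Q=Q_1\otimes Q_2$ is a rule for $\xi$. Also $\mathbb EQ_1\psi\le\int\psi\,d\nu$ for $\psi\ge0$.

Apply the first bound of Lemma 5, with smoothness $\alpha_1d$ for $Q_1$. Surely, for all $\theta$ and all large $m$,
$$\|D_\theta\|^2\le Q_1|D_\theta|^2+C\delta_m^2,\qquad \tfrac12I\preceq Q_2[\bar w\bar w^\top]\preceq2I.\tag{7}$$

Put $\mathsf n(x)=Q_2[(\phi(x')-c^\circ(x)\cdot\bar w)\bar w]$. The corresponding Gaussian integral is zero. The integrand, multiplied by the Gaussian density, has $w$-derivatives of order at most $r$ bounded by $C(1+|x|)^Ce^{-\|w\|_\infty}$. For small $\varepsilon'$, the second bound of Lemma 5, extended by mollification, therefore gives $\mathbb EQ_1|\mathsf n|^2\le Cm^\varepsilon\delta_m^2$.

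Let $c=c_{\widehat\theta}-c_{\theta^*}$. The inequality $QH_{\widehat\theta}\le0$ reads
$$Q(c\cdot\bar w)^2\le2Q[(\phi-c_{\theta^*}\cdot\bar w)(c\cdot\bar w)].$$
By (7), $\frac12Q_1|c|^2\le2Q_1\big[|c|(|\mathsf n|+2|c^\circ-c_{\theta^*}|)\big]$. Cauchy–Schwarz gives
$$Q_1|c|^2\le32\,Q_1|\mathsf n|^2+128\,Q_1|c^\circ-c_{\theta^*}|^2 .$$
The right side has mean at most $Cm^\varepsilon\delta_m^2+128A$. By (1) and (7), $\|c\|^2\le9Q_1|c|^2+C\delta_m^2$. Finally, $\mathcal L(\widehat\theta)-\mathcal L^*\le2A+2\|c\|^2$. ∎

The use of an empirical norm inequality such as (7) follows the analysis of linear least squares in [20].

### 4.3. Generalization error for general forward equations

The rule (3) needs a density, and its constants depend on $h$ and grow rapidly with $d$. We now assume only that $\xi$ can be simulated. The batch is extracted once, before training, from a larger pool of forward paths.

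#### 4.3.1. The sampling rule

We use a randomized form of recombination [21]. Its martingale steps follow the cube method [22], and its directions follow the Gram–Schmidt walk [23]. Related concentration and cubature results appear in [24, 25].

**Lemma 6.** *Let $Q_0$ be a fixed finite rule of total weight at most $1$. Let $V$ be a space of functions containing the constants, with $\dim V\le m/8$. There is a random rule $Q$ on at most $m$ of the nodes of $Q_0$ with the following property. Whenever $v,v'\in V$ and $(H-v)^2\le v'$ at the nodes,*
$$\|QH-Q_0H\|_q\le Cq\,(Q_0v'/m)^{1/2}\qquad(q\ge1),$$
*with an absolute constant $C$.*

*Proof.* See Appendix B. ∎

Let $m\ge3$, and now let $L\ge2$ be any number with
$$\mathbb E\big[(1+\|\xi\|_\infty)^3\,\mathbf 1_{\{\|\xi\|_\infty>L\}}\big]\le\delta_m^2.\tag{8}$$
The moments of the Euler scheme are bounded uniformly in $N$, so $L=O(m^\varepsilon)$ is admissible on every grid. By a union bound over coordinates, one may take $L=C\sqrt{\log(dm)}$ for the heat model and $L=\exp(C\sqrt{\log(dm)})$ for the Black–Scholes model, with $C$ independent of $d$.

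Put $n_0=\lceil2L/s_0\rceil$ and $k_1=\lceil\log_2\delta_m^{-2}\rceil$. At level $l\ge0$, divide $[-L,L]^d$ into $(n_02^l)^d$ equal cubes. Let $\mathcal P_l$ be the functions that are polynomials of degree at most $2k_1+r$ on each cube. Let $V_J$ be spanned by
$$\psi_1(x)\psi_2(x')\bar w_j\bar w_k,\qquad \psi_1\in\mathcal P_l,\quad\psi_2\in\mathcal P_{J-l},\quad0\le l\le J.$$
This is a Smolyak space [26] in two blocks. Its dimension is at most
$$N_J=(J+1)(d+1)^2\big(n_0(2k_1+r+1)\big)^{2d}2^{Jd}.$$

Draw $\bar m$ independent copies of $\xi$, and let $Q_0$ give weight $1/\bar m$ to each copy in $[-L,L]^{3d}$. There are two cases.

- If $N_0>m/8$, take $\bar m=m$ and $Q=Q_0$.
- Otherwise, take $J$ maximal with $N_J\le m/8$ and $\bar m=\lceil\delta_m^{-2}\rceil$. Obtain $Q$ from Lemma 6 with $V=V_J$.

#### 4.3.2. The convergence rate of the mean error

In this subsection $K$ denotes a quantity of the form $C(dRSC_*L\log m)^C$, where $C$ depends only on $r,\kappa,k_0$ and may change from line to line.

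**Theorem 4.** *For the rule just defined, Assumption 3 implies $\mathbb E\operatorname{Gen}(\widehat\theta)\le K\delta_m$. If Assumption 4 also holds, then*
$$\mathbb E\operatorname{Gen}(\widehat\theta)\le K(\delta_m\sqrt A+\delta_m^2).$$

*Proof.* By Assumption 1 and Lemma 1, both $|G_\theta|$ and its Lipschitz constant in $\theta$ are at most $K(1+\|\xi\|_\infty)^3$. By (8) we may take $\Lambda\le K$ and $q\le K$ in Lemma 3.

If $N_0>m/8$, then $m^{1/d}\le K$. Thus $1/\bar m\le K\delta_m^2$ in both cases. On $[-L,L]^{3d}$ we have $|H_\theta|\le K|D_\theta|$ and $|D_\theta|\le K$. Bernstein's inequality and (8) give
$$\|\mathbb EH_\theta(\xi)-Q_0H_\theta\|_q\le K\delta_m(\|D_\theta\|+\delta_m),\qquad \big\|Q_0|D_\theta|^2\big\|_q\le K(\|D_\theta\|+\delta_m)^2.\tag{9}$$
If $Q=Q_0$, Lemma 3 finishes the proof. Otherwise, maximality of $J$ gives $2^{-J}\le Km^{-1/d}$.

Consider an elementary term. Let $\psi_{1,l}$ and $\psi_{2,l}$ be the piecewise Taylor polynomials of degree $r-1$ of its factors at level $l$, and put $\psi_{1,-1}=0$. Their errors are at most $K2^{-lr}$. We have
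$$\psi_1\psi_2-\sum_{l=0}^J(\psi_{1,l}-\psi_{1,l-1})\psi_{2,J-l}=(\psi_1-\psi_{1,J})\psi_2+\sum_{l=0}^J(\psi_{1,l}-\psi_{1,l-1})(\psi_2-\psi_{2,J-l}).$$
The right side is bounded by $K2^{-Jr}\le Km^{-r/d}$.

By Lemma 4, $H_\theta$ is therefore within $Km^{-r/d}$ of an element of $V_J$. Lemma 6, with constant $v'$, gives $\|QH_\theta-Q_0H_\theta\|_q\le K\delta_m$. Together with (9) and Lemma 3(a), this proves the first claim.

For the second claim, approximate $\Gamma_\theta$ in the same way by $\widetilde\Gamma$. Let $\widetilde D$ be the piecewise Taylor polynomial of $D_\theta$ of degree $k_1$ at the centres of the level-$0$ cubes. These cubes have half-width at most $s_0/2$. Cauchy's estimate along complex lines and Lemma 1 give $|D_\theta-\widetilde D|\le K2^{-k_1}\le K\delta_m^2$.

Both $v=\widetilde D\cdot\widetilde\Gamma$ and $|\widetilde D|^2$ belong to $V_J$, and
$$(H_\theta-v)^2\le v':=Km^{-2r/d}\big(|\widetilde D|^2+\delta_m^2\big).$$
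Apply Lemma 6 conditionally on the pool, and then use (9). This gives $\|\mathcal R(\theta)\|_q\le K\delta_m(\|D_\theta\|+\delta_m)$, and Lemma 3(b) applies. ∎

**Corollary 1.** *Under Assumptions 1–4, use the rule of Theorem 4 at every step. For every $\varepsilon>0$ and small $h$,*
$$\mathbb E\,\mathcal E\le C\Big(\frac1N+N\sum_{i<N}\mathbb EA_i+N^2m^{-1-2r/d+\varepsilon}\Big),$$
*with $C$ independent of $N$ and $m$.*

*Proof.* Combine Theorems 1 and 4, using $2K\delta_m\sqrt A\le A+K^2\delta_m^2$ and taking $L$ to be a small power of $m$. ∎

A batch of size $N^{3d/(d+2r)+\varepsilon}$ therefore brings the sampling term down to the time discretization error.

### 4.4. A lower bound for all sampling methods

Consider the last step of the heat model with $f=0$, so that $\phi=g$. An *algorithm* evaluates $g$ at $m$ points, which may be chosen randomly and adaptively, and returns some $\widehat\theta\in\Theta$. Its computations are unrestricted. Write $A(g)$ for the approximation error, and $\|g\|_{C^r}$ for the largest supremum norm of a derivative of order at most $r$.

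**Theorem 5.** *Fix $d$, $r$, the heat model, the grid and any architecture from Section 2.1. There is $c>0$ with the following property. For every $m$, every $A_0\in[\delta_m^2,1]$ and every algorithm, some smooth $g$ with $\|g\|_{C^r}\le1$ and $A(g)\le A_0$ satisfies*
$$\mathbb E\operatorname{Gen}(\widehat\theta)\ge c\,\sqrt{A_0}\;m^{-1/2-r/d}.$$

Thus (4), (5) and Theorem 4 are sharp up to $m^\varepsilon$. When $r<d/2$, no method attains $O(m^{-1+\varepsilon})$ for every $\varepsilon$ uniformly over this class. This includes Lipschitz data in every dimension $d\ge3$.

Let $\mathcal N=\{\mathcal U_\theta:\theta\in\Theta\}$. This set is compact in $L^2(\nu)$ and closed under multiplication by scalars in $[-1,1]$. Write $c_g^\circ$ for $c^\circ$. Its first component is $Pg(x)=\int g(x')\gamma(x'-x)\,dx'$, where $\gamma$ is the Gaussian transition density. By Lemma 2,
$$A(g)\le\|c_g^\circ\|^2\le\|g\|_\infty^2,\qquad \operatorname{Gen}(\theta)\ge\|\mathcal U_\theta-Pg\|^2-\|U-Pg\|^2\quad(U\in\mathcal N).\tag{10}$$

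Targets with two best approximations are a known cause of slow learning rates [16, 17], and network classes are known to lack continuous best approximations [18]. We need a quantitative version at every scale, for targets of the form $Pg$. The use of Borsuk's theorem in nonlinear approximation follows [19].

**Lemma 7.** *There is $c_1>0$ such that, for every $\lambda\in(0,1]$, there are $g_0,\chi\in C_c^\infty(\mathbb R^d)$ and two best approximations $U_\pm\in\mathcal N$ of $Pg_0$ with*
$$\|g_0\|_{C^r}\le\lambda,\qquad\|\chi\|_{C^1}\le1,\qquad\|U_\pm\|\le2\lambda,\qquad\langle P\chi,U_+-U_-\rangle\ge c_1\lambda .$$

*Proof.* **Step 1: finitely many test functions.** Choose a sequence $(e_j)$ of bounded, compactly supported functions that is dense in $L^2(\nu)$. Each map $\theta\mapsto\langle e_j,\mathcal U_\theta\rangle$ is holomorphic near $\Theta$.

By Frisch's theorem [27], the ring of germs of holomorphic functions near a compact cube in $\mathbb R^p\subset\mathbb C^p$ is Noetherian. So the ideal generated by these maps is generated by the first $k$ of them, for some $k\ge1$. With $\mathsf TU=(\langle e_l,U\rangle)_{l\le k}$, it follows that
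$$|\langle e_j,U\rangle|\le C_j|\mathsf TU|\qquad(U\in\mathcal N,\ j\ge1).\tag{11}$$

**Step 2: a sphere of targets.** The set $P(C_c^\infty)$ is dense in $L^2(\nu)$. Indeed, if $v$ is orthogonal to it, then the finite measure $v\nu$ has zero convolution with $\gamma$. Its Fourier transform then vanishes, so $v=0$.

The span of $\mathcal N$ is infinite-dimensional. To see this, note that $\mathcal N$ contains $\tau(sx_1)$ for $|s|\le1$, where $\tau$ is an iterate of tanh. A finite-dimensional span would contain all the $s$-derivatives $\tau^{(j)}(0)x_1^j$, infinitely many of which are nonzero.

Hence there is a $(k+1)$-dimensional subspace of $C_c^\infty$ in which no nonzero $g$ has $Pg\perp\mathcal N$. Let $\mathbb S$ be its unit sphere for the $C^r$ norm. By compactness, $\max_{U\in\mathcal N}\langle Pg,U\rangle\ge c'$ on $\mathbb S$, for some $c'\in(0,B]$.

Let $g\in\mathbb S$, and let $U$ be a best approximation of $\lambda Pg$. Compare $U$ with $\lambda c'/B^2$ times a maximizer above. This gives
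$$2\lambda\langle Pg,U\rangle-\|U\|^2\ge(\lambda c'/B)^2.$$
So $\|U\|\le2\lambda$ and $\langle Pg,U\rangle\ge c''\lambda$, where $c''=c'^2/(2B^2)$.

Cover $P\mathbb S$ by finitely many balls of radius $c''/4$ centred at members of $(e_j)$. One of these centres satisfies $\langle e_j,U\rangle\ge c''\lambda/2$. By (11),
$$|\mathsf TU|\ge c_0\lambda,\tag{12}$$
with $c_0>0$ independent of $\lambda$, $g$ and $U$.

**Step 3: two separated best approximations.** We claim that for some $g\in\mathbb S$, the target $\lambda Pg$ has best approximations $U_\pm$ with $\mathsf TU_+\cdot\mathsf TU_-\le0$.

Suppose not, and choose one best approximation $U_g$ for each $g$. By compactness of $\mathcal N$, we have $\mathsf TU_g\cdot\mathsf TU>0$ for every best approximation $U$ belonging to a point near $g$. A partition of unity gives a continuous map $F:\mathbb S\to\mathbb R^k$ such that $F(g)\cdot\mathsf TU>0$ for every best approximation $U$ of $\lambda Pg$.

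Since $-U$ is a best approximation of $-\lambda Pg$, we also have $F(-g)\cdot\mathsf TU<0$. Thus $F(g)\ne F(-g)$ for all $g$, contradicting the Borsuk–Ulam theorem.

Take $g$ and $U_\pm$ from the claim, and put $g_0=\lambda g$. By (12), $|\langle e_l,U_+-U_-\rangle|\ge c_0\lambda/\sqrt k$ for some $l\le k$. Fix $\chi_1,\dots,\chi_k\in C_c^\infty$ with $\|P\chi_l-e_l\|\le c_0/(8\sqrt k)$. Then $|\langle P\chi_l,U_+-U_-\rangle|\ge c_0\lambda/(2\sqrt k)$. Taking $\chi=\pm\chi_l/\|\chi_l\|_{C^1}$ completes the proof. ∎

*Proof of Theorem 5.* We perturb $g_0$ by small bumps with slightly biased signs, as in Bakhvalov's method [14]. The bias decides which of $U_\pm$ is better, but $m$ evaluations cannot reliably detect it.

Apply Lemma 7 with $\lambda=\sqrt{A_0}/2$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\|\psi\|_{C^r}\le1$ and $\bar\psi=\int\psi>0$. For constants $c_2,c_3\in(0,1/2]$ chosen below, put
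$$\ell=c_2m^{-1/d},\qquad a_0=c_3\ell^r,\qquad s=\frac{a_0\bar\psi}{4\sqrt m}=\frac{c_3c_2^r\bar\psi}{4}\,\delta_m .$$
Define
$$g=g_0+a_0\sum_{\mathbf j\in\mathbb Z^d}\epsilon_{\mathbf j}\,\psi(\cdot/\ell-\mathbf j).$$
Under $\mathbb P_\pm$, the $\epsilon_{\mathbf j}$ are independent signs with means $\pm\chi(\ell\mathbf j)/(4\sqrt m)$. In every case $\|g\|_{C^r}\le\lambda+c_3\le1$.

Uniformly in $x$, the mean of $P(g-g_0)(x)$ is $\pm sP\chi(x)+O(s\ell)$. This holds because $\psi-\bar\psi$ has mean zero on a cell, $\nabla\gamma$ is integrable and $\chi$ is Lipschitz. The mean of $c^\circ_{g-g_0}(x)$ is $O(s)$. Since $\gamma|\bar w|$ is bounded and integrable, the variance of $c^\circ_{g-g_0}(x)$ is at most $Ca_0^2\ell^d\le Cc_2^ds^2$. These constants do not depend on $c_2$ or $c_3$.

By Markov's inequality, we can fix $c_2$ small and $C_1\ge1$ large so that the event
$$\mathcal B_\pm=\big\{\|P(g-g_0)\mp sP\chi\|\le c_1s/24,\ \ \|c^\circ_{g-g_0}\|\le C_1s\big\}$$
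has $\mathbb P_\pm$-probability at least $7/8$. Now fix $c_3$ so that $C_1s\le\delta_m/4\le\lambda/2$. On $\mathcal B_\pm$ we have $\|Pg\|\le\|c_g^\circ\|\le3\lambda/2$, and hence $A(g)\le A_0$.

Let $U=\mathcal U_{\widehat\theta}$ and $\mathcal C_\pm=\{\pm\langle P\chi,U_\pm-U\rangle\ge c_1\lambda/2\}$. By Lemma 7, at least one of these two events occurs.

An evaluation of $g$ reveals at most one new sign, and the two laws of a sign have Kullback–Leibler divergence at most $1/(4m)$. By the chain rule and Pinsker's inequality, the two laws of $U$ have total variation distance less than $1/2$. So for one choice of sign, $\mathbb P_\pm(\mathcal C_\pm)\ge1/4$ and $\mathbb P_\pm(\mathcal B_\pm\cap\mathcal C_\pm)\ge1/8$.

On this intersection, use (10). If $\|U\|\le4\lambda$, comparison with $U_\pm$, which is a best approximation of $Pg_0$, gives
$$\operatorname{Gen}(\widehat\theta)\ge2\langle P(g-g_0),U_\pm-U\rangle\ge c_1s\lambda-12\lambda\cdot\frac{c_1s}{24}=\frac{c_1s\lambda}{2}.$$
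If $\|U\|>4\lambda$, comparison with $0$ gives $\operatorname{Gen}(\widehat\theta)\ge\|U\|(\|U\|-3\lambda)\ge8s\lambda$.

Averaging over $g\in\mathcal B_\pm$ yields one admissible $g$ whose expected error is at least a constant times $s\lambda$. This is a constant times $\delta_m\sqrt{A_0}$. ∎

## 5. Conclusion

For data with $r$ derivatives, the optimal worst-case generalization error of DBDP is $m^{-1/2-r/d}$, up to a factor $m^\varepsilon$. Under Assumption 4, and with approximation error at most $A_0\in[m^{-1-2r/d},1]$, it is $\sqrt{A_0}\,m^{-1/2-r/d}$ in the same sense. Weighted scrambled Sobol' points attain both rates. For the smooth data treated in [1], this replaces $O(m^{-1+\varepsilon})$ by any prescribed algebraic rate.

The upper bounds concern weighted rules, and we claim no improvement for the equal-weight rule of [1]. The factor $m^{-r/d}$ helps little when $d$ is much larger than $r$. The rule of Theorem 4 needs up to $\lceil m^{1+2r/d}\rceil$ forward paths before training, although this preparation evaluates neither the data nor the networks. As in [1], the empirical risk is assumed to be minimized exactly. We have not tested the rules numerically.

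## Appendix A. Proof of Lemma 5

We use Owen's Haar decomposition [10] and the finite-difference view of interlacing from [11]. The argument is given in full and does not use the parts of [11] withdrawn in its erratum.

Regard $H$ as a continuous function of the digit array $(z_{k,l})$, $1\le k\le\bar d$, $l\ge1$, before interlacing. Let $E_{k,l}$ average over the digits of coordinate $k$ after the $l$-th, and put $E_{k,-1}=0$. For $\mathbf l\in\mathbb N_0^{\bar d}$, write $|\mathbf l|=\sum_kl_k$ and define
$$H_{\mathbf l}=\prod_k(E_{k,l_k}-E_{k,l_k-1})H.$$
Then $H_{\mathbf 0}=\int H$. For $l\ge1$,
$$E_{k,l}-E_{k,l-1}=E_{k,l}\,\tfrac12(I-F_{k,l}),$$
where $F_{k,l}$ flips the digit $z_{k,l}$. This flip moves one interlaced coordinate by at most $2^{\alpha-\alpha l}$. The moves caused by distinct flips add, and all resulting points lie in the cube.

In each of the two blocks of $\alpha d$ coordinates, retain the differences with the $r$ largest positive levels, or all of them if there are fewer. The retained levels sum to at least $r/(\alpha d)$ times the total level of the block. All other operators are contractions in the supremum norm. Bounding the retained iterated difference by a derivative gives
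$$\|H_{\mathbf l}\|_\infty\le4^{\alpha r}\,2^{-r|\mathbf l|/d}\|H\|_{r,r}.\tag{13}$$
In particular, $H=\sum_{\mathbf l}H_{\mathbf l}$ with uniform convergence.

Let $t_0$ be the quality parameter of the Sobol' sequence in dimension $\bar d$. By the net property, the average of $H_{\mathbf l}$ over the points is zero when $0<|\mathbf l|\le n-t_0$. Summing (13) over the other nonzero $\mathbf l$ proves the first bound.

Now fix a nonzero $\mathbf l$ with $|\mathbf l|>n-t_0$, and put $\mathcal K=\{k:l_k\ge1\}$. The function $H_{\mathbf l}$ equals $\prod_{k\in\mathcal K}(-1)^{z_{k,l_k}}$ times a function of the prefixes of lengths $l_k-1$, $k\in\mathcal K$.

Nested scrambling adds to each digit an independent fair bit, indexed by its coordinate and its unscrambled prefix. Condition on all these bits except those acting on digit $l_k$ of a coordinate $k\in\mathcal K$. Group the points by their tuple $\mathbf b$ of unscrambled prefixes of lengths $l_k-1$. By the net property, each group has size $n_{\mathbf b}\le2^{t_0+\bar d}$.

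The average of $H_{\mathbf l}$ over the points is now a polynomial of degree $|\mathcal K|$ in independent signs. Each group contributes a distinct monomial, with coefficient at most $2^{-n}n_{\mathbf b}\|H_{\mathbf l}\|_\infty$ in absolute value. Its conditional $L^2$ norm is therefore at most $2^{(t_0+\bar d-n)/2}\|H_{\mathbf l}\|_\infty$.

Bonami's inequality [28, Theorem 9.21] states that, for $q\ge2$, a polynomial of degree $j$ in independent fair signs has $L^q$ norm at most $(q-1)^{j/2}$ times its $L^2$ norm. Apply it, remove the conditioning, and sum over $\mathbf l$ using (13). This proves the second bound. ∎

## Appendix B. Proof of Lemma 6

Repeat the following step while the number $n$ of positive weights exceeds $m$.

Let $\mathcal I$ index the $\lceil n/2\rceil$ smallest positive weights. Each of them is at most $2/n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto
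$$\Big\{u:\ \sum_{l\in\mathcal I}\omega_lu_l\,v(\xi_l)=0\text{ for all }v\in V\Big\}.$$
Since $\operatorname{tr}(I-\Pi)\le m/8$, at least $n/4$ indices have $\Pi_{jj}\ge1/2$. Choose one of them uniformly, and let $u$ be column $j$ of $\Pi$ divided by $\Pi_{jj}$. Then $u_j=1$ and $|u|^2\le2$, so every $|u_l|\le1$.

With one fair sign, replace each $\omega_l$, $l\in\mathcal I$, by $\omega_l(1\pm u_l)$. The weights stay nonnegative, and the rule is unchanged on $V$. The minus sign removes node $j$. So the procedure stops almost surely, and the expected number of steps is at most twice the initial number of nodes.

Put $\varsigma^2=Q_0v'$. At every stage, $\sum_l\omega_l(H-v)^2(\xi_l)\le\varsigma^2$. Thus the vector $\mathbf a=(\omega_l(H-v)(\xi_l))_{l\in\mathcal I}$ satisfies $|\mathbf a|^2\le2\varsigma^2/n$. One step changes the value of the rule on $H$ by $\pm y$, where $y=(\Pi\mathbf a)_j/\Pi_{jj}$. Conditionally on the past,
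$$|y|\le\varsigma\sqrt{8/n},\qquad \mathbb Ey^2\le\frac{16}{n}|\mathbf a|^2\le\frac{32\varsigma^2}{n^2}.$$

If $\varsigma=0$ there is nothing to prove. Otherwise let $\lambda=\pm\sqrt m/(20\varsigma)$, so that $|\lambda y|\le1$. Let $\Delta$ be the accumulated change of the rule on $H$. The process
$$\exp\big(\lambda\Delta-m/\max\{n,m\}\big)$$
is a supermartingale. Indeed, $n$ never increases, and it decreases under the minus sign. So the conditional mean of the one-step factor is at most
$$\mathbb E\Big[\tfrac12e^{\lambda y}+\tfrac12e^{-\lambda y}e^{-m/n^2}\Big]\le1+\lambda^2\,\mathbb Ey^2-\frac{m}{4en^2}\le1,$$
because $32/400<1/(4e)$.

Fatou's lemma gives $\mathbb E\exp(\lambda(QH-Q_0H))\le e$ for both signs of $\lambda$. The moment bound follows. ∎
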